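\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=3.2cm]{geometry}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\x}{\mathsf{x}}
\newcommand{\y}{\mathsf{y}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\aut}{aut}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Critical Points of Linear Convolutional Networks\\ in Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

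\begin{document}
\maketitle

\noindent\emph{Abstract.}
We classify the non-zero critical points of a generic loss on a single-channel linear convolutional network (LCN), for all signal dimensions, filter sizes and strides. At such a point, two layers can have a common factor in only two ways: one-dimensional filters with the same axis and spacing may share roots, and higher-dimensional filters with the same shape and spacing may be proportional. All these critical points are non-degenerate up to rescaling. For the square loss we count the complex critical points of each kind, and find that the total is independent of the strides. A special case is a closed formula for the generic Euclidean distance degree of every multiple root locus. We also determine which factors can be repeated at a local minimum, and show that gradient flow converges to a local minimum from almost every initialization.

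\medskip
\noindent\emph{Key words.} Linear network, convolution, critical point, multiple root locus, Euclidean distance degree, sum of squares, gradient flow.

\medskip
\noindent\emph{AMS subject classifications.} 68T07, 14N10, 14P10, 90C23, 62R01.

\section{Introduction}

Training a neural network means minimizing a loss through a parameterization. Where the parameterization is singular, it can create critical points that are invisible in function space. Most singular parameters are not critical for generic data. The remaining ones express a bias of the architecture, and it is natural to ask for a list of them.

For linear convolutional networks (LCNs), the parameterization is multiplication of polynomials. Kohn, Merkh, Mont\'ufar and Trager \cite{KMMT} found the list for one-dimensional signals and stride one. For the square loss with generic data, the critical points come from critical points on multiple root loci, by distributing the roots so that no layer receives the same root twice \cite[Theorems 5.2--5.4, Corollary 5.5]{KMMT}. Their proof rests on B\'ezout's identity, which is not available for filters acting on images. In this paper we find the list for every single-channel architecture, and refine it with exact counts and second-order information.

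\paragraph{Main results}
In Sections~\ref{sec:lcn} and~\ref{sec:patterns} we fix the setting and introduce \emph{sharing patterns}, which record the factors that different layers have in common.

In Section~\ref{sec:crit} we prove the main result, Theorem~\ref{thm:main}. It holds for every architecture and for almost every linear perturbation of any smooth loss. At a non-zero critical point, each filter is squarefree, and each filter extending along two or more axes is irreducible. Two filters have a common factor only if their layers have the same \emph{type}. Each such critical point is non-degenerate up to rescaling, and we give its Morse index.

In Section~\ref{sec:minima} we characterize the factors that can be repeated at a local minimum. For one- and two-dimensional signals, the condition is that the factor has a real zero. Every sharing pattern occurs at a local minimum for an open set of square losses, and the number of non-global local minima can grow exponentially with the depth. In Section~\ref{sec:flow} we deduce that gradient flow almost always converges to a local minimum, at an exponential rate.

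In Section~\ref{sec:count} we count the complex critical points of the square loss with each sharing pattern. In particular, the multiple root locus of a partition $\lambda=(\lambda_1,\dots,\lambda_r)$ with $m_i$ parts equal to $i$ has generic Euclidean distance (ED) degree
\begin{equation}\label{eq:ed}
\frac{(r+1)!}{m_1!\,m_2!\cdots}\int_1^2\prod_{j=1}^r(\lambda_jt-1)\,dt .
\end{equation}
Section~\ref{sec:examples} contains examples.

\paragraph{Overview of previous works}
\emph{Critical points.}
Kohn, Mont\'ufar, Shahverdi and Trager \cite[Theorem 2.12]{KMST} treated one-dimensional signals with arbitrary strides. They showed that a non-zero critical point of a generic square loss is a regular point of the parameterization, unless it is singular for a stride-one sub-architecture. They name higher-dimensional convolutions as a direction for future work. We follow \cite{KMMT,KMST} in bounding the dimension of an incidence variety. The new ingredient is Proposition~\ref{prop:dimension}, which obtains the bound without first describing all singular parameters. Non-global local minima of LCNs were exhibited in small examples; see \cite[Example 5.10]{KMMT}.

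\emph{ED degrees.}
Shahverdi \cite{Sha} showed that for one-dimensional signals and strides larger than one, the number of critical points is the generic ED degree of a Segre variety. Networks with non-linear monomial activations are treated in \cite{SMK}. In both settings the critical points being counted are regular points of the parameterization. We show that Shahverdi's number is correct in parameter space for every LCN, and we split it according to sharing patterns. The Chern class computation that we use is that of \cite[Section 5]{DHOST}, evaluated for Segre--Veronese varieties in \cite{KMQS}. Lee and Sturmfels \cite{LS} found the ED degrees of multiple root loci for hooks and for degrees up to seven. The lack of a general formula is noted in \cite[Section 6.2]{KMMT} and, for the Bombieri norm, in \cite{KMP}. Formula~\eqref{eq:ed} settles the generic case. For the Bombieri norm it gives only an upper bound.

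\emph{Gradient dynamics.}
The invariants of the flow were found in \cite{KMMT}, and its Riemannian structure is studied in \cite{AKR}. Diederen, Rauhut and Terstiege \cite{DRT} proved convergence to a critical point for one-dimensional signals. We add that, for generic data and almost every initialization, the limit is a local minimum and the rate is exponential.

\paragraph{Notation}
A \emph{form} is a polynomial that is homogeneous in each pair of variables $(\x_h,\y_h)$, $1\le h\le D$. Vector spaces, varieties and factorizations are over $\CC$, and $Z(\RR)$ denotes the real points of $Z$. \emph{Generic} means outside a proper algebraic subset. We use the theorems of Bertini, Riemann--Roch and Clifford, and generic smoothness, as in \cite{Har}.

\section{Linear convolutional networks}\label{sec:lcn}

\subsection{Filters as polynomials}
We consider networks with $L\ge2$ layers acting on arrays with $D$ axes. Layer $l$ has one filter $w_l$ of size $k_l^1\times\dots\times k_l^D$, with at least two entries, and a stride $s_l\in\ZZ_{>0}^D$. It sends an array $z$ to the array with entries $\sum_jw_{l,j}z_{s_lm+j}$. Indices start at zero, and index vectors are multiplied entrywise. Put $S_l=s_1\cdots s_{l-1}$ and $s=s_1\cdots s_L$. The output of the network at position $m$ is
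\[
\sum_{j_1,\dots,j_L}w_{1,j_1}\cdots w_{L,j_L}\;z_{sm+S_1j_1+\dots+S_Lj_L}.
\]
As in \cite{KMMT}, we therefore identify $w_l$ with the form
\[
\sum_jw_{l,j}\prod_{h=1}^D\x_h^{S_l^hj^h}\,\y_h^{S_l^h(k_l^h-1-j^h)},
\]
so that the end-to-end filter is the product $w_1\cdots w_L$. We call $S_l$ the \emph{spacing} of layer $l$. From now on the spacings may be arbitrary vectors of positive integers, which also covers dilated convolutions.

Let $V_l$ be the space of filters of layer $l$. It is base-point free: its elements have no common zero on $(\PP^1)^D$. Let $V$ be the span of all end-to-end filters and put $k=\dim V$. Both $V_l$ and $V$ are spanned by monomials. Tuples of non-zero filters, up to rescalings that preserve their product, form the smooth variety
\[
X=\{\theta=w_1\otimes\dots\otimes w_L\colon w_l\in V_l\setminus\{0\}\}.
\]
The \emph{parameterization map} $\mu\colon X\to V$ is $\mu(\theta)=w_1\cdots w_L$. It does not vanish, and it has finite fibers by unique factorization. A function $\ell$ on $V(\RR)$ defines a \emph{loss} $\cL=\ell\circ\mu$ on $X(\RR)$. If $\ell$ is a polynomial, then $\cL$ is defined on all of $X$. Except in Section~\ref{sec:flow}, critical points are always taken in $X$.

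\subsection{The square loss}
Let $P_mz\in\RR^k$ be the patch of $z$ seen by output position $m$, so that this output is $w^\top P_mz$ for the end-to-end filter $w$. Given inputs $z_1,\dots,z_N$ and labels $y_{i,m}$, the square loss equals, up to a constant,
\begin{equation}\label{eq:square}
\ell(w)=\|w-u\|_\Sigma^2=(w-u)^\top\Sigma\,(w-u),
\end{equation}
where $\Sigma=\sum_{i,m}(P_mz_i)(P_mz_i)^\top$ is assumed invertible and $\Sigma u=\sum_{i,m}y_{i,m}P_mz_i$. We state our results in terms of $(\Sigma,u)$. The next lemma translates them into statements about data.

\begin{lemma}\label{lem:data}
Let $N\ge k$. Then generic data give a generic pair $(\Sigma,u)$. If the network has a single output entry, then every pair with $\Sigma$ positive definite arises from data.
\end{lemma}

\begin{proof}
Assume that the patches $P_0z_i$ span $\RR^k$. Then $\Sigma$ is positive definite and $u$ is a surjective linear function of the labels. It suffices to show that $(z_i)\mapsto\Sigma$ is a submersion. A symmetric matrix $B$ orthogonal to the image of the differential satisfies $(\sum_mP_m^\top BP_m)z_i=0$ for all $i$. Suppose $B\ne0$, and let $j$ be the lexicographically first index of a non-zero row. Only $m=0$ contributes to row $j$ of the sum, since $j-sm$ precedes $j$ for $m\neq0$. So row $j$ of $B$ annihilates all $P_0z_i$, a contradiction. For a single output, $\Sigma$ is a sum of $N$ arbitrary matrices of the form $vv^\top$, which gives the last claim.
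\end{proof}

\section{Repeated factors and sharing patterns}\label{sec:patterns}

In this section we describe the parameters that will turn out to be critical, and compute the loss near them to second order.

An axis $h$ is \emph{active} for layer $l$ if $k_l^h>1$. A layer is \emph{axial} if it has exactly one active axis. Two axial layers have the same \emph{type} if they have the same active axis and the same spacing along it. Two non-axial layers $l,m$ have the same type if $V_l=V_m$. An axial and a non-axial layer never have the same type.

Each type has a vector space $A$, whose non-zero elements we call \emph{atoms}. For an axial type with axis $h$ and spacing $S$, we let $A$ be the span of $\x_h^S$ and $\y_h^S$, and put $d_l=k_l^h-1$. Two atoms of such a type are proportional or coprime. For a non-axial type, we let $A=V_l$ and $d_l=1$. In both cases a non-zero filter of layer $l$ is a product of $d_l$ atoms, which are unique up to order and scalars. We call an atom \emph{real} if it is proportional to a real form, and we then choose it real. Replacing $\x_h^{S_l^h},\y_h^{S_l^h}$ by $\x_h,\y_h$ in an atom $f$ gives a form on the product of the lines $\PP^1$ of the active axes. We write $Z(f)$ for its zero locus.

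\begin{definition}
A point $\theta\in X$ is \emph{admissible} if all its filters are squarefree, its non-axial filters are irreducible, and filters of different types are coprime.
\end{definition}

Let $\theta$ be admissible. Its distinct atoms $f_1,\dots,f_r$ are squarefree and pairwise coprime. Let $A_j$ be the space of atoms of the type of $f_j$, and put
\[
B_j=\{l\colon f_j\text{ divides }w_l\},\qquad\lambda_j=|B_j| .
\]
Then $\mu(\theta)$ is proportional to $f_1^{\lambda_1}\cdots f_r^{\lambda_r}$. We call $f_j$ \emph{shared} if $\lambda_j\ge2$.

\begin{definition}
A \emph{sharing pattern} is a multiset $\pi=\{B_1,\dots,B_r\}$ of non-empty sets of layers, such that each $B_j$ consists of layers of one type and each layer $l$ lies in exactly $d_l$ of the sets. We write $X_\pi$ for the set of admissible points with pattern $\pi$, and $\Delta_\pi$ for the Zariski closure of $\mu(X_\pi)$. We write $\aut(\pi)$ for the number of permutations $g$ of $\{1,\dots,r\}$ with $B_{g(j)}=B_j$ for all $j$.
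\end{definition}

\begin{example}
For $D=1$ and stride one there is a single type, and the atoms are the linear forms. Then $\Delta_\pi$ is the multiple root locus $\Delta_\lambda$. For $3\times3$ filters and stride one there is again a single type, but now the atoms are whole filters. A pattern is then a set partition of the layers.
\end{example}

Let $Y_\pi$ be the variety of tensors $f_1^{\otimes\lambda_1}\otimes\dots\otimes f_r^{\otimes\lambda_r}$ with $f_j\in A_j\setminus\{0\}$. Let $Y_\pi^\circ$ be the open subset where the $f_j$ are squarefree, pairwise coprime, and irreducible if non-axial. It is non-empty by Bertini's theorem. Setting $w_l=\prod_{j:\,l\in B_j}f_j$ defines a surjection $Y_\pi^\circ\to X_\pi$.

For $\theta\in X_\pi$ and $w=\mu(\theta)$, put $T_\theta=\sum_j(w/f_j)A_j\subset V$. If $\xi\in V^*$ vanishes on $T_\theta$ and $f_j$ is shared, then
\begin{equation}\label{eq:q}
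q_j(\zeta)=-\xi\bigl(w\,\zeta^2/f_j^2\bigr)
\end{equation}
is a quadratic form on $A_j/\CC f_j$. Note that $w\zeta^2/f_j^2$ lies in $V$, since it is obtained by replacing $f_j$ with $\zeta$ in two layers.

\begin{lemma}\label{lem:normal}
Let $\theta\in X_\pi$ and $w=\mu(\theta)$.
\begin{enumerate}
\item[a)] $X_\pi$ is a smooth irreducible locally closed subvariety of $X$. The map $Y_\pi^\circ\to X_\pi$ is a local isomorphism with fibers of size $\aut(\pi)$.
\item[b)] The restriction $\mu|_{X_\pi}$ is an immersion, and both $d\mu(\theta)$ and $d(\mu|_{X_\pi})(\theta)$ have image $T_\theta$. In particular, $\theta$ is critical for $\cL$ if and only if it is critical for $\cL|_{X_\pi}$.
\item[c)] Let $\theta$ be critical and $\xi=d\ell(w)$. Over $\CC$, the Hessian of $\cL$ at $\theta$ is the orthogonal sum of the Hessian of $\cL|_{X_\pi}$ and of $\lambda_j-1$ copies of $q_j$ for each shared atom.
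\end{enumerate}
\end{lemma}

\begin{proof}
Choose a complement $U_j$ of $\CC f_j$ in $A_j$. Since simple roots are local coordinates for binary forms up to scale, the map
\[
(c,\varepsilon)\longmapsto c\,\bigotimes_l\prod_{j:\,l\in B_j}(f_j+\varepsilon_{lj}),\qquad c\in\CC^*,\ \varepsilon_{lj}\in U_j,
\]
is a chart of $X$ near $\theta$. Admissibility is an open condition. A point near $\theta$ has pattern $\pi$ if each $\varepsilon_{lj}$ is independent of $l$, and otherwise it has more than $r$ distinct atoms. So $X_\pi$ is a submanifold, locally isomorphic to $Y^\circ_\pi$. It is irreducible and constructible as the image of $Y^\circ_\pi$. A fiber consists of the numberings of the atoms that give the sequence $B_1,\dots,B_r$. This proves a).

In the chart we have
\[
d\mu(\theta)(\dot c,\dot\varepsilon)=w\Bigl(\frac{\dot c}{c}+\sum_j\frac{1}{f_j}\sum_{l\in B_j}\dot\varepsilon_{lj}\Bigr).
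\]
As the $f_j$ are pairwise coprime, this vanishes only if $\dot c=0$ and $\sum_l\dot\varepsilon_{lj}=0$ for all $j$. Part b) follows.

For c), write $\varepsilon_{lj}=\eta_j+\zeta_{lj}$ with $\sum_l\zeta_{lj}=0$. For a shared atom,
\[
\prod_{l\in B_j}(f_j+\eta_j+\zeta_{lj})=(f_j+\eta_j)^{\lambda_j}-\tfrac12(f_j+\eta_j)^{\lambda_j-2}\sum_l\zeta_{lj}^2+O(|\zeta|^3).
\]
Hence, up to terms of order three at $\theta$,
\begin{equation}\label{eq:taylor}
\cL(c,\eta,\zeta)=\cL(c,\eta,0)+\tfrac12\sum_{j:\,\lambda_j\ge2}\ \sum_{l\in B_j}q_j(\zeta_{lj}).
\end{equation}
An orthonormal basis of the sum-zero hyperplane in $\RR^{B_j}$ identifies the inner sum with $\lambda_j-1$ copies of $q_j$.
\end{proof}

\begin{lemma}\label{lem:q}
If $\theta\in X_\pi$ and $f_j$ is shared, then $q_j$ is non-degenerate for generic $\xi\in T_\theta^\perp$.
\end{lemma}

\begin{proof}
It suffices to find one such $\xi$. Consider the zeros of $f_j$ in $\CC^{2D}$ at which $df_j$ and the other atoms do not vanish. They are dense among all zeros of $f_j$. Since $f_j$ is squarefree, an element of $A_j$ vanishing at all of them lies in $\CC f_j$. So we can choose such zeros $p_1,\dots,p_n$ whose evaluations form a basis of $(A_j/\CC f_j)^*$. Pick vectors $v_i$ with $df_j(p_i)v_i\ne0$, and let $\xi(F)$ be the coefficient of $t^{\lambda_j-2}$ in $\sum_iF(p_i+tv_i)$. Every element of $T_\theta$ is divisible by $f_j^{\lambda_j-1}$, so $\xi\in T_\theta^\perp$. Moreover $q_j(\zeta)=\sum_ic_i\zeta(p_i)^2$ with all $c_i\neq0$.
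\end{proof}

\section{Optimization}\label{sec:opt}

\subsection{Critical points in parameter and function space}\label{sec:crit}

We first state the classification. Its proof comes at the end of this subsection. We write $\ind$ for the number of negative eigenvalues of a real quadratic form, and $\ind_\theta$ for that of the Hessian at $\theta$.

\begin{theorem}\label{thm:main}
Consider any LCN architecture, a smooth function $\ell_0$ on $V(\RR)$, and $\ell=\ell_0-\alpha$ with $\alpha\in V(\RR)^*$. For almost every $\alpha$, each critical point $\theta\in X(\RR)$ of $\cL=\ell\circ\mu$ has the following properties.
\begin{enumerate}
\item It is admissible, say with pattern $\pi$, and the loci $Z(f_j)$ of its atoms are smooth.
\item The filter $w=\mu(\theta)$ is a smooth point of $\Delta_\pi$ and a critical point of $\ell|_{\Delta_\pi}$.
\item It is non-degenerate, and
\[
\ind_\theta\cL=\ind_w\bigl(\ell|_{\Delta_\pi(\RR)}\bigr)+\sum_{f_j\text{ shared, real}}(\lambda_j-1)\ind q_j+\frac12\sum_{f_j\text{ non-real}}(\lambda_j-1).
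\]
\end{enumerate}
Conversely, every $\theta\in X_\pi(\RR)$ with property 2 is critical for $\cL$. If $\ell_0$ is a polynomial and $\alpha$ is generic, then all statements except the index formula also hold for complex points.
\end{theorem}

The square loss is the case $\ell_0=\|\cdot\|_\Sigma^2$ and $\alpha=2\Sigma u$. So the theorem applies for every positive definite $\Sigma$ and generic $u$. For $D=1$ and stride one, properties 1 and 2 and the converse then give the classification of \cite{KMMT}. At the other extreme, suppose that all strides exceed one along every axis. Then all layers have different types and no atom is shared, so $\mu$ is an immersion at every critical point. For $D=1$ this is part of \cite[Theorem 2.12]{KMST}.

The proof uses the incidence variety
\[
C=\{(\theta,\xi)\in X\times V^*\colon\xi\circ d\mu(\theta)=0\}.
\]
By Lemma~\ref{lem:normal}, its part $C_\pi$ over $X_\pi$ is a vector bundle with fibers $T_\theta^\perp$. Thus $C_\pi$ is smooth and irreducible of dimension $k$. The main step is to show that the rest of $C$ is smaller.

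\begin{proposition}\label{prop:dimension}
The set of $(\theta,\xi)\in C$ with $\theta$ not admissible has dimension less than $k$.
\end{proposition}

\begin{proof}
Partition the non-admissible locus into finitely many smooth irreducible locally closed sets $Z$ on which $d\mu$ has constant rank $\rho$. The part of $C$ over $Z$ has dimension $k+\dim Z-\rho$. Suppose that $\rho\le\dim Z$ for some $Z$. Since $\mu$ has finite fibers, $\mu|_Z$ is an immersion at a generic point $\theta\in Z$. Therefore
\begin{equation}\label{eq:tight}
\im d\mu(\theta)=\im d(\mu|_Z)(\theta).
\end{equation}
We will deduce that $\theta$ is admissible, which is a contradiction.

\emph{Step 1: logarithmic derivatives.}
Write $w_l=\prod_pg_p^{e_{lp}}$ up to a scalar, where the $g_p$ are the distinct irreducible factors of $w=\mu(\theta)$. There are finitely many possibilities for the multidegrees of the $g_p$ and the exponents $e_{lp}$. For each one, consider the variety of tuples $(c,(g_p))$ with $c\bigotimes_l\prod_pg_p^{e_{lp}}\in Z$. A component of one of these varieties dominates $Z$. By generic smoothness, every tangent vector to $Z$ at the generic point $\theta$ is then induced by first-order variations $\dot c$ and $\dot g_p$.

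We work in the space of rational functions on $(\PP^1)^D$ modulo constants. Let $G_p$ be the subspace of all $\dot g/g_p$, where $\dot g$ has the multidegree of $g_p$. A non-zero element of $G_p$ has a simple pole along $g_p$ and no other pole. So the sum $G=\bigoplus_pG_p$ is direct. Let $E_l$ be the operator on $G$ that multiplies $G_p$ by $e_{lp}$. Then $M=\sum_lE_l$ is invertible and commutes with each $E_l$. Finally, let $W_l$ be the subspace of all $b/w_l$ with $b\in V_l$.

A tangent vector to $Z$ gives an element $v=\sum_p\dot g_p/g_p$ of $G$. It satisfies $E_mv=\dot w_m/w_m\in W_m$ for all $m$, and $Mv=\dot w/w$. On the other hand, $\im d\mu(\theta)$ contains $wb/w_l$ for all $b\in V_l$. By \eqref{eq:tight}, every element of $W_l$ is therefore of the form $Mv$ for such a $v$. We obtain
\begin{equation}\label{eq:key}
W_l\subset G\qquad\text{and}\qquad E_mM^{-1}W_l\subset W_m\qquad\text{for all }l,m.
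\end{equation}

\emph{Step 2: the filters are squarefree.}
Since $V_l$ is base-point free, it contains a form $b$ coprime to $w_l$. By \eqref{eq:key}, the function $b/w_l$ has only simple poles. So $w_l$ is squarefree, $E_l$ is a projection, and $W_l\subset E_lG$.

\emph{Step 3: non-axial filters are irreducible.}
By Step 2, every $b\in V_l$ has the form $\sum_{g_p\mid w_l}\dot g_p\,w_l/g_p$. Thus $b$ vanishes at each common zero of two distinct factors of $w_l$. As $V_l$ is base-point free, there is no such zero. Two hypersurfaces in $(\PP^1)^D$ of multidegrees $(a_h)$ and $(a'_h)$ can be disjoint only if the product of their classes is zero, that is, $a_ha'_{i}=0$ for all $h\ne i$. So if $w_l$ is reducible, all its factors involve one and the same axis, and layer $l$ is axial.

\emph{Step 4: layers with a common factor have the same type.}
Taking $m=l$ in \eqref{eq:key} gives $M^{-1}W_l\subset W_l$. Equality holds by dimension, and so \eqref{eq:key} becomes
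\[
E_mW_l\subset W_m\qquad\text{for all }l,m.
\]
Let $g$ be a common irreducible factor of $w_l$ and $w_m$. If one of the two layers is non-axial, then $g$ involves at least two axes by Step 3. So both layers are non-axial and both filters are proportional to $g$. Then $E_l=E_m$, hence $W_l=W_m$ and $V_l=V_m$.

Otherwise both layers are axial, with the same axis. Let $f$ and $f'$ be the atoms of $w_l$ and $w_m$ that are divisible by $g$. Choose an atom $\varepsilon$ of the type of $f$ that is coprime to $f$. Then $\varepsilon/f\in W_l$, so $E_m(\varepsilon/f)=b/w_m$ for some $b\in V_m$. This function has a pole along $g$, and all its poles are factors of $f$. The first fact shows that $f'$ is not among the atoms of $b$, so $b$ is coprime to $f'$. Hence every factor of $f'$ is a pole, and $f'$ divides $f$. By symmetry $f$ divides $f'$. The degrees of $f$ and $f'$ are the two spacings, which are therefore equal.
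\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Call $(\theta,\xi)\in C$ \emph{bad} if $\theta$ is not admissible. Also call it bad if $\theta\in X_\pi$ and some $Z(f_j)$ is singular, or $\mu(\theta)$ is singular on $\Delta_\pi$, or some $q_j$ is degenerate. Each of these three conditions defines a proper closed subset of $C_\pi$. This follows from Bertini's theorem, the density of $\mu(X_\pi)$ in $\Delta_\pi$, and Lemma~\ref{lem:q}, respectively. With Proposition~\ref{prop:dimension}, we see that the bad pairs form a constructible set of dimension less than $k$. Its real points form a semi-algebraic set of dimension less than $k$.

Put $\Psi(\theta,\xi)=d\ell_0(\mu(\theta))-\xi$. A point $\theta$ is critical for $\cL$ exactly when $\alpha=\Psi(\theta,\xi)$ for some $(\theta,\xi)\in C$, and then $\xi=d\ell(\mu(\theta))$. The smooth map $\Psi$ sends the real bad pairs to a null set. For $\alpha$ outside this set we obtain property 1. Property 2 and the converse follow from Lemma~\ref{lem:normal}~b), because $\mu\colon X_\pi\to\Delta_\pi$ is a local isomorphism over smooth points.

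Since $\mu|_{X_\pi}$ is an immersion, the differential $d(\cL|_{X_\pi})(\theta)$ is a surjective affine function of $\alpha$. It follows that the critical points of $\cL|_{X_\pi(\RR)}$ are non-degenerate whenever $\alpha$ is a regular value of $\Psi|_{C_\pi(\RR)}$. By Sard's theorem this holds for almost every $\alpha$. Lemma~\ref{lem:normal}~c) now shows that $\theta$ is non-degenerate for $\cL$.

For the index, choose the chart in Lemma~\ref{lem:normal} compatibly with complex conjugation. In \eqref{eq:taylor}, a real shared atom contributes $\lambda_j-1$ copies of the real form $q_j$. Non-real atoms are axial and come in conjugate pairs with the same set $B_j$. Such a pair contributes the real part of a non-degenerate quadratic form in $\lambda_j-1$ complex variables, which has index $\lambda_j-1$.

If $\ell_0$ is a polynomial, then $\Psi$ is a morphism on $C$. The same argument applies, with generic smoothness in place of Sard's theorem.
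\end{proof}

\subsection{Local minima}\label{sec:minima}

By the index formula, a non-real root is never shared at a local minimum. There is a similar obstruction for higher-dimensional filters, although these are always real.

\begin{definition}
An atom $f\in A$ is \emph{repeatable} if it is real and, for $g_1,\dots,g_n\in A(\RR)$, the relation $g_1^2+\dots+g_n^2\in fA$ implies that all $g_i$ lie in $\RR f$.
\end{definition}

\begin{theorem}\label{thm:minima}
Consider any LCN architecture.
\begin{enumerate}
\item[a)] For $\ell$ as in Theorem~\ref{thm:main} and almost every $\alpha$, all shared atoms of a local minimum are repeatable.
\item[b)] Conversely, let all shared atoms of $\theta\in X_\pi(\RR)$ be repeatable. For each positive definite $\Sigma$ there is a target $u$ such that $\theta$ is a non-degenerate local minimum of the square loss. If $T_\theta\ne V$, then $(\Sigma,u)$ can be chosen so that this minimum is not global.
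\item[c)] Every sharing pattern occurs at a local minimum for a non-empty open set of pairs $(\Sigma,u)$. There are non-global local minima for a non-empty open set of pairs $(\Sigma,u)$.
\end{enumerate}
\end{theorem}

For $D\le2$ the atoms in Theorem~\ref{thm:main} define points or smooth curves, and repeatability has a simple meaning.

\begin{proposition}\label{prop:curves}
Let $f$ be a real atom such that $Z(f)$ is a point or a smooth curve. Then $f$ is repeatable if and only if $Z(f)$ has a real point.
\end{proposition}

Local minima can be numerous even when the network represents every filter in $V(\RR)$.

\begin{proposition}\label{prop:many}
Let $D=1$, and let all filters have size three and stride one. For a non-empty open set of pairs $(\Sigma,u)$, the square loss has at least $2^L-L-1$ non-global local minima with distinct end-to-end filters.
\end{proposition}

We now prove these three statements.

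\begin{proof}[Proof of Theorem~\ref{thm:minima}]
a) By Theorem~\ref{thm:main}, a shared atom $f_j$ of a local minimum is real and $q_j$ is positive definite. If $\sum_ig_i^2=f_jb$ with $b\in A_j$, then $\sum_iq_j(g_i)=-\xi(wb/f_j)=0$. So all $g_i$ lie in $\RR f_j$.

b) For each shared atom, choose a real complement $U_j$ of $\CC f_j$ in $A_j$. Let $K\subset V(\RR)$ be the convex hull of all $w\zeta^2/f_j^2$, where $f_j$ is shared and $\zeta\in U_j(\RR)$ is a unit vector. This set is compact, and we claim that it misses $T_\theta$. A common point gives a relation
\[
\sum_j\sigma_j/f_j^2=\sum_jb_j/f_j,\qquad b_j\in A_j,
\]
where $\sigma_j$ is a sum of squares from $U_j(\RR)$, and $\sigma_j\ne0$ for some shared atom. The atoms are pairwise coprime, so $\sigma_j/f_j^2-b_j/f_j$ has no pole and is constant. Thus $\sigma_j\in f_jA_j$, contrary to repeatability.

By separation, some real $\xi\in T_\theta^\perp$ is negative on $K$. If $T_\theta\ne V$, we can take $\xi\ne0$, also when $K$ is empty. For $t>0$, the function
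\[
\ell(v)=t\,\xi(v-w)+\|v-w\|_\Sigma^2
\]
is a square loss up to a constant. The point $\theta$ is critical for it, and all $q_j$ are positive definite. The Hessian of $\cL|_{X_\pi}$ is $2\|d\mu(\cdot)\|_\Sigma^2+t\,\xi\circ d^2\mu$, which is positive definite for small $t$. By \eqref{eq:taylor}, $\theta$ is a non-degenerate local minimum.

Now let $\xi\ne0$ and $t=1$. The set $\mu(X(\RR))$ spans $V(\RR)$ and is symmetric about $0$, so it contains some $w'$ with $\xi(w')<0$. Since $w\in T_\theta$, we have $\xi(w'-w)<0$ and $w'-w\notin T_\theta$. We can therefore choose $\Sigma$ so large on $T_\theta(\RR)$ that the Hessian is positive definite, and so small on $w'-w$ that $\ell(w')<0=\ell(w)$.

c) A real axial atom $f$ is repeatable. Indeed, if $\varepsilon$ is a real atom coprime to $f$ and $g_i=a_if+t_i\varepsilon$, then $\sum_ig_i^2\equiv(\sum_it_i^2)\varepsilon^2$ modulo $f$. An irreducible real atom with a non-singular real zero in $\RR^{2D}$ is also repeatable. Its real zeros are Zariski dense among its complex zeros, and each $g_i$ vanishes on them. Having such a zero is an open condition on $A(\RR)$, and it holds for the difference of two monomials. Since $Y_\pi^\circ$ is Zariski open and non-empty, b) applies to some point of each $X_\pi(\RR)$. Under small changes of $(\Sigma,u)$, the non-degenerate critical point of $\cL|_{X_\pi}$ persists. It stays critical for $\cL$ by Lemma~\ref{lem:normal}~b). It stays a local minimum, and stays non-global if it was, by continuity.

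It remains to find a pattern with $T_\theta\ne V$. If two layers have the same type, take a pattern with a shared atom; then $K$ is non-empty. Otherwise, recall that finite sets $I,I'\subset\ZZ^D$ with at least two elements satisfy $|I+I'|\ge|I|+|I'|-1$, with equality only for arithmetic progressions with the same difference. Applied to the sets of exponents of the $V_l$, this gives $k>\sum_l\dim V_l-(L-1)=\dim X$.
\end{proof}

The next proof adapts the method of extremal functionals from Blekherman \cite{Ble} and Blekherman, Smith and Velasco \cite{BSV}.

\begin{proof}[Proof of Proposition~\ref{prop:curves}]
The axial case was treated above. Repeatability does not depend on the spacing, so we may assume that $f$ has bidegree $(a,b)$ and that $A$ contains all forms of this bidegree. The curve $Z=Z(f)$ is irreducible of genus $g=(a-1)(b-1)$. If it has a real point, then its real points are Zariski dense, and $f$ is repeatable.

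Suppose that $Z$ has no real point and that $f$ is repeatable. The line bundle $H=\cO_Z(a,b)$ has degree $d=2ab>2g$. Its space of sections is $R_1=A/\CC f$. The space $R_2$ of sections of $H^2$ consists of the forms of bidegree $(2a,2b)$ modulo $fA$, and is spanned by products from $R_1$. By repeatability, the convex hull of the squares of real unit vectors of $R_1$ does not contain $0$. So there is a real functional $\xi\ne0$ on $R_2$ such that $\zeta\mapsto\xi(\zeta^2)$ is positive semidefinite. Choose $\xi$ so that this form has minimal rank, and let $W\subset R_1$ be its kernel.

The span of $WR_1$ is a hyperplane in $R_2$. Otherwise it is annihilated by a second real functional $\xi'$, independent of $\xi$, and some $\xi+t\xi'$ is positive semidefinite of smaller rank. It follows that $W$ is base-point free, since a base point and its conjugate would impose two conditions on $R_2$. A generic real section $\omega\in W$ therefore has a set $\Gamma$ of $d$ distinct zeros.

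The elements of $R_2$ vanishing on $\Gamma$ form the space $\omega R_1$, on which $\xi$ is zero. Hence $\xi=\sum_{p\in\Gamma'}c_p\operatorname{ev}_p$ for a non-empty subset $\Gamma'\subset\Gamma$ and numbers $c_p\ne0$. Averaging with the conjugate, we may assume that $\Gamma'$ consists of $m$ conjugate pairs and that $c_{\bar p}=\bar c_p$. The form $\sum_pc_pz_p^2$ has signature $(m,m)$ on the real space $\{z\colon z_{\bar p}=\bar z_p\}$, and is non-negative on the image of $R_1(\RR)$. So this image has dimension at most $m$.

The effective divisor $E=\Gamma-\Gamma'$ thus has degree $d-2m$ and satisfies $h^0(E)\ge d-g+1-m$. By Riemann--Roch, $h^1(E)\ge m>0$. Clifford's theorem then gives $h^0(E)\le d/2-m+1$. Hence $d\le2g$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:many}]
Near $w^0=\prod_{i=1}^L(\x-i\y)^2$, the expression
\[
(1+c)\prod_{i=1}^L\bigl((\x-(i+b_i)\y)^2-\delta_i\y^2\bigr)
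\]
defines coordinates $\tau=(c,b,\delta)$ on $V(\RR)$, because the $L$ quadratic factors are pairwise coprime. Choose $\Sigma$ so that the coordinate vectors at $w^0$ are orthonormal. For small $\varepsilon>0$, let $u$ have the coordinates $\tau_u$ given by $c=b_i=0$ and $\delta_i=-\varepsilon$. Then $\nabla\ell(\tau)=2(\tau-\tau_u)+O(|\tau|^2+\varepsilon^2)$.

Let $J\subset\{1,\dots,L\}$ with $|J|\ge2$. By the implicit function theorem, $\ell$ has a non-degenerate local minimum $w_J$ on $\{\delta_i=0\text{ for }i\in J\}$, with
\[
\delta_i(w_J)=-\varepsilon+O(\varepsilon^2)<0\quad(i\notin J),\qquad
\frac{\partial\ell}{\partial\delta_i}(w_J)=2\varepsilon+O(\varepsilon^2)>0\quad(i\in J).
\]
These signs persist under small changes of $(\Sigma,u)$. So the $w_J$ are distinct, and $w_J$ is a local minimum of $\ell$ on $\{\delta_i\ge0\text{ for }i\in J\}$.

We factor $w_J$ as follows. For $i\notin J$, layer $i$ receives the $i$-th quadratic factor. Order $J$ cyclically. For $i\in J$, layer $i$ receives one copy of the $i$-th double root and one copy of the next. The filters of the layers in $J$ have simple real roots, which stay real under perturbation. So all nearby parameters satisfy $\delta_i\ge0$ for $i\in J$, and we have a local minimum of $\cL$. It is not global, since $w_J\ne u$ and $u$ is a product of real quadratic forms. There are $2^L-L-1$ choices of $J$.
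\end{proof}

\subsection{Training dynamics}\label{sec:flow}

Here we view $\cL$ as a function of the real filters $(w_1,\dots,w_L)$, which are allowed to vanish.

\begin{theorem}\label{thm:flow}
Consider any LCN architecture and the square loss with $\Sigma$ positive definite and $u$ generic. For almost every initialization, gradient flow converges exponentially fast to a local minimum with non-zero filters. The limit is admissible and its shared atoms are repeatable.
\end{theorem}

For $D=1$ and stride one, we have $T_\theta=V$ when no atom is shared. So almost every trajectory either reaches the target or ends with two filters that share a real root.

\begin{proof}
Convergence is shown as in \cite{DRT}. By multilinearity, $\langle w_l,\nabla_{w_l}\cL\rangle$ does not depend on $l$. Hence the differences $\|w_l\|^2-\|w_m\|^2$ are constant along the flow \cite[Proposition 5.13]{KMMT}. The product $w_1\cdots w_L$ stays bounded because $\cL$ decreases. By compactness, $\|w_1\cdots w_L\|\ge c\prod_l\|w_l\|$ for some $c>0$. So every trajectory is bounded, and it converges to a critical point by {\L}ojasiewicz's theorem \cite[Theorem 2.2]{AMA}.

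For almost every initialization the norms $\|w_l\|$ are distinct, and then at most one filter vanishes in the limit. Consider a critical point where exactly one filter vanishes, say $w_1$. Fix a monomial $v\in V_1$ and put $\beta(w_2,\dots,w_L)=-2u^\top\Sigma\,(vw_2\cdots w_L)$. As $u$ varies, these multilinear forms make up a base-point free linear system on $\prod_{l\ge2}\PP(V_l)$. By Bertini's theorem and Euler's identity, for generic $u$ we have $d\beta\ne0$ at every tuple $\theta'$ of non-zero filters. Choose a real direction $\delta$ with $d\beta(\theta')\delta\ne0$. Then
\[
\cL(tv,\theta'+t'\delta)=\ell(0)+t\,\beta(\theta'+t'\delta)+O(t^2).
\]
At $t=t'=0$ the second derivative in $t'$ vanishes and the mixed derivative does not. So the Hessian has a negative eigenvalue. By Theorem~\ref{thm:main}, the same holds at every critical point with non-zero filters that is not a local minimum.

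For a local diffeomorphism, the points whose orbits converge to a fixed point with an eigenvalue of modulus greater than one form a null set \cite[Theorem 2]{LPPSJR}. We apply this to the time-one map of the flow. It shows that almost every trajectory converges to a local minimum with non-zero filters, say of value $\cL_*$. This minimum is non-degenerate on $X(\RR)$, and the map from filters to $X(\RR)$ is a submersion. So nearby we have $c_1(\cL-\cL_*)\le\|\nabla\cL\|^2\le c_2(\cL-\cL_*)$ with $c_1,c_2>0$. The first inequality gives exponential decay of $\cL-\cL_*$, and the second then gives exponential decay of the speed. The last claim follows from Theorems~\ref{thm:main} and~\ref{thm:minima}.
\end{proof}

\section{Euclidean distance degrees}\label{sec:count}

We now count the complex critical points of the square loss. Define polynomials $\Lambda_n$ and a linear functional $\Phi$ on $\CC[t]$ by
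\[
\Lambda_n(t)=\sum_{i=0}^n(-1)^{n-i}\binom{n+1}{i+1}\frac{t^i}{i!},\qquad\Phi(t^i)=(2^{i+1}-1)\,i!\,.
\]
Fix a pattern $\pi=\{B_1,\dots,B_r\}$. For a set $I\subset\{1,\dots,r\}$ of indices of one type, put $\lambda_I=\sum_{j\in I}\lambda_j$, and put $n_I=\dim A_j-1$ for any $j\in I$.

\begin{theorem}\label{thm:count}
Consider any LCN architecture and the square loss with generic $(\Sigma,u)$. The number of critical points in $X$ is
\begin{equation}\label{eq:total}
\Phi\Bigl(\prod_{l=1}^L\Lambda_{\dim V_l-1}(t)\Bigr).
\end{equation}
The number of those with pattern $\pi$ is
\begin{equation}\label{eq:refined}
N_\pi=\frac1{\aut(\pi)}\sum_g\sgn(g)\,\Phi\Bigl(\prod_{I\text{ cycle of }g}\Lambda_{n_I}(\lambda_It)\Bigr),
\end{equation}
where $g$ runs over the permutations of $\{1,\dots,r\}$ that preserve types. For each fixed positive definite $\Sigma$ and generic $u$, these numbers are upper bounds.
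\end{theorem}

The total depends only on the number of entries of each filter. The shapes and strides determine how it is divided among the patterns. By Lemma~\ref{lem:data}, the counts hold for generic data with $N\ge k$ samples.

Recall that the generic ED degree of a variety is the number of critical points of \eqref{eq:square} on its smooth locus, for generic $(\Sigma,u)$.

\begin{corollary}\label{cor:ed}
For every partition $\lambda$, the generic ED degree of the multiple root locus $\Delta_\lambda$ is given by \eqref{eq:ed}.
\end{corollary}

The proofs use the following version of the Chern class formula in \cite{DHOST,KMQS}. We include the argument because our map is not an immersion.

\begin{lemma}\label{lem:chern}
Let $Y$ be the cone, without its vertex, over the Segre--Veronese embedding of $P=\PP^{n_1}\times\dots\times\PP^{n_r}$ by $H=\cO(\lambda_1,\dots,\lambda_r)$. Let $\varphi\colon Y\to V\setminus\{0\}$ be the restriction of a linear map. If $(\Sigma,u)$ is generic and all critical points of $\|\varphi-u\|_\Sigma^2$ on $Y$ are non-degenerate, then their number is $\Phi(\prod_j\Lambda_{n_j}(\lambda_jt))$.
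\end{lemma}

\begin{proof}
Put $n=\dim P$ and $\kappa=c_1(H)$. The cone $Y$ is the total space of $H^{-1}$ without its zero section. Let $J$ be the bundle of first jets of sections of $H$. It is an extension of $H$ by $\Omega_P\otimes H$, and its pullback to $Y$ is the cotangent bundle of $Y$. Each $\xi\in V^*$ gives a section $\xi\circ\varphi$ of $H$, whose jet $j(\xi)$ pulls back to $d(\xi\circ\varphi)$. Consider the bundle map
\[
H^{-1}\oplus\cO\longrightarrow J,\qquad(y,c)\longmapsto j\bigl(\Sigma\varphi(y)-c\,\Sigma u\bigr).
\]
It defines a section of $J\otimes\cO(1)$ on the $\PP^1$-bundle $\overline Y$ of lines in $H^{-1}\oplus\cO$. On $Y=\{y\ne0,\ c=1\}$, this section is half the differential of $\|\varphi-u\|^2_\Sigma$. A zero with $y=0$ gives a singular point of the divisor $u^\top\Sigma\varphi=0$ in $P$. A zero with $c=0$ gives a singular point of the divisor $\varphi^\top\Sigma\varphi=0$. Both divisors are generic members of base-point free systems, so they are smooth. Hence all zeros lie in $Y$, and they are simple by assumption. Their number is
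\[
\int_{\overline Y}c_{n+1}(J\otimes\cO(1))=\sum_{i=0}^n\int_Pc_i(J)\,\kappa^{n-i}=\sum_{i=0}^n(2^{i+1}-1)\int_Pc_{n-i}(\Omega_P)\,\kappa^i,
\]
where we used $c_i(J)=\sum_a\binom{n+1-a}{i-a}c_a(\Omega_P)\kappa^{i-a}$. In terms of the hyperplane classes $\eta_j$, we have $c(\Omega_P)=\prod_j(1-\eta_j)^{n_j+1}$ and $\kappa=\sum_j\lambda_j\eta_j$. So $\int_Pc(\Omega_P)e^{t\kappa}=\prod_j\Lambda_{n_j}(\lambda_jt)$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
The pairs $(\Sigma,u)$ for which the complex statements of Theorem~\ref{thm:main} fail form a constructible set. It is not dense, since for each positive definite $\Sigma$ it misses generic $u$. So these statements hold for generic pairs. Lemma~\ref{lem:chern} with $Y=X$ now gives \eqref{eq:total}.

For \eqref{eq:refined}, consider the \emph{split architecture} that has one layer with filter space $A_j$ for each pair $(l,j)$ with $l\in B_j$. It has the same types and the same space $V$. Let $X'$ be its parameter variety and $\cL'$ its loss. By Theorem~\ref{thm:main}, the critical points of $\cL'$ are admissible and non-degenerate.

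Let $\sigma$ be a set partition of $\{1,\dots,r\}$ in which each block has a single type. Let $G_\sigma$ be the group that permutes, for each block $I$, the layers $(l,j)$ with $j\in I$. It acts on $X'$ and preserves $\cL'$. Its fixed locus $Y_\sigma$ consists of the non-zero tensors $\bigotimes_{I\in\sigma}f_I^{\otimes\lambda_I}$. We use the principle of symmetric criticality \cite{Pal}. At a fixed point, the tangent space of $X'$ is the sum of the invariant vectors, which form the tangent space of $Y_\sigma$, and the kernel of the average over $G_\sigma$. An invariant linear form vanishes on the second summand, and the two summands are orthogonal for each invariant bilinear form. So the critical points of $\cL'|_{Y_\sigma}$ are the critical points of $\cL'$ that lie in $Y_\sigma$, and they are non-degenerate on $Y_\sigma$. By Lemma~\ref{lem:chern}, their number is
\[
e(\sigma)=\Phi\Bigl(\prod_{I\in\sigma}\Lambda_{n_I}(\lambda_It)\Bigr).
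\]
Let $e^\circ(\sigma)$ count those for which no two atoms $f_I$ of the same type are proportional. Then $e(\sigma)$ is the sum of $e^\circ(\sigma')$ over all coarsenings $\sigma'$ of $\sigma$ whose blocks have a single type. For the partition $\sigma_0$ into singletons, M\"obius inversion gives
\[
e^\circ(\sigma_0)=\sum_\sigma e(\sigma)\prod_{I\in\sigma}(-1)^{|I|-1}(|I|-1)!\,.
\]
The product is the sum of the signs of the permutations whose cycles are the blocks of $\sigma$. Finally, $Y_{\sigma_0}=Y_\pi$, and by admissibility $e^\circ(\sigma_0)$ counts the critical points on $Y_\pi^\circ$. This number is $\aut(\pi)N_\pi$ by Lemma~\ref{lem:normal}.

For fixed $\Sigma$ and generic $u$, the critical points on $X_\pi$ are non-degenerate. They persist when $(\Sigma,u)$ is moved to a nearby generic pair, which gives the upper bounds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ed}]
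The case $\lambda=(1)$ is trivial. Otherwise take $D=1$, stride one, and $\sum_j\lambda_j$ filters of size two. Let $\pi$ be a set partition of the layers with block sizes $\lambda_j$, so that $\aut(\pi)=1$. The map $\mu$ sends $X_\pi$ onto the forms whose root multiplicities are exactly $\lambda$, with fibers of size $\prod_im_i!$. These forms are open and dense in $\Delta_\lambda$. The affine normal spaces at the other smooth points of $\Delta_\lambda$ sweep out a set of dimension less than $k$, which misses a generic $u$. By Theorem~\ref{thm:main}, the generic ED degree is therefore $N_\pi/\prod_im_i!$.

Since $\Lambda_1(t)=t-2$, we have $N_\pi=\Phi(F)$ with $F=\sum_g\sgn(g)\prod_I(\lambda_It-2)$. We expand the product by choosing in each cycle either the term $-2$ or one marked index $j$, with weight $\lambda_jt$. Fix a set of $i$ marked indices. A permutation contributes if these lie in distinct cycles. If it has $c$ further cycles, its coefficient is $(-1)^{r-i}2^c$. All such permutations are obtained from the identity on the marked set by inserting the other indices one at a time. When $a$ indices are present, the next one either follows one of them or opens a new cycle, for a total weight of $a+2$. Thus
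\[
F=\sum_{i=0}^r(-1)^{r-i}\frac{(r+1)!}{(i+1)!}\,e_i(\lambda)\,t^i,
\]
where $e_i$ is the elementary symmetric polynomial. Since $\Phi(t^i)/(i+1)!=\int_1^2t^i\,dt$, we obtain $N_\pi=(r+1)!\int_1^2\prod_j(\lambda_jt-1)\,dt$.
\end{proof}

\section{Examples}\label{sec:examples}

The values of $\Phi$ on $1,t,\dots,t^6$ are $1$, $3$, $14$, $90$, $744$, $7560$ and $91440$. They suffice to check the following numbers by hand.

\begin{example}
The table lists the numbers of complex critical points of some small architectures, by the multiplicities $\lambda_j$ of the shared atoms. The last stride plays no role and is omitted.
\begin{center}
\begin{tabular}{llccccc}
\toprule
filter sizes & strides & none shared & $2$ & $2,2$ & $3$ & total\\
\midrule
$2,\ 2,\ 2$ & $1,\ 1$ & 6 & 21 & -- & 7 & 34\\
$2,\ 2,\ 2$ & $1,\ 2$ & 20 & 14 & -- & -- & 34\\
$2,\ 2,\ 2$ & $2,\ 2$ & 34 & -- & -- & -- & 34\\
$3,\ 2,\ 2$ & $1,\ 1$ & 12 & 50 & 26 & 12 & 100\\
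$2\times2,\ 2\times2$ & $(1,1)$ & 244 & 40 & -- & -- & 284\\
$2\times2,\ 2\times2$ & $(2,1)$ & 284 & -- & -- & -- & 284\\
\bottomrule
\end{tabular}
\end{center}
For the last two rows, $\Lambda_3(t)=t^3/6-2t^2+6t-4$ gives $\Phi(\Lambda_3(t)^2)=284$ and $\Phi(\Lambda_3(2t))=40$. With stride one, $40$ critical points have two proportional filters. A larger stride along a single axis already rules out this pattern.
\end{example}

\begin{example}
For $\lambda=(2,2)$, $(3,2)$, $(4,2,1)$ and $(3,2,2)$, formula~\eqref{eq:ed} gives $13$, $45$, $164$ and $206$, in agreement with the computations in \cite[Table 1]{LS}. Beyond that table, it gives $1004$ for $\lambda=(4,3,2)$, and $(3^{r+1}-1)/2$ for the partition with $r$ parts equal to two.
\end{example}

\section{Conclusion}

We classified and counted the non-zero critical points of single-channel LCNs for generic losses. The tendency toward repeated filters found in \cite{KMMT} is present in every dimension, but only among layers of the same type. For filters with two or more active axes it concerns whole filters and never proper factors. At local minima it is further restricted by a sum-of-squares condition, which for images asks that the repeated filter have a real zero. We have not determined the exact counts for special inner products such as the Bombieri product. It would also be interesting to describe repeatable filters geometrically for $D\ge3$, and to treat networks with several channels, where the parameterization no longer has finite fibers up to rescaling.

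\end{document}
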